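# From Wrapped Residuals to the Integer Lattice: A Direct Proof for Maximum Likelihood Orientation Estimation

Claude

*Autonomous unpublished manuscript*

*Abstract*—Carlone and Censi showed that the maximum likelihood estimate of planar orientations on a graph is almost surely unique, and that it is a closed-form function of the solution of a quadratic integer program on the cycles. Their proof carries the set of minimizers through a sequence of equivalent optimization problems. This paper proves the theorem with no intermediate problem. The wrapped residual of any orientation vector determines a lattice point, and Pythagoras' theorem shows that the lattice point costs no more than the orientation vector. The resulting chain of inequalities certifies the closed form, and its equality case identifies all minimizers. The proof uses only elementary linear algebra and covers every cycle basis. An example on four nodes shows that, for a basis that is not integral, the search must be restricted to a sublattice.

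## I. INTRODUCTION

In *orientation estimation*, each node of a graph carries an unknown angle, and each edge carries a noisy measurement of the difference between two angles. The problem is the rotational part of planar pose graph optimization. It would be ordinary least squares, except that the residuals are wrapped modulo $2\pi$, which creates local minima.

Carlone and Censi [1, Theorem 16] proved that the global minimum is almost surely unique and can be found in two steps. The first is an integer least-squares problem with one unknown per independent cycle, and the second is a linear system. This paper gives a short, self-contained proof of that theorem.

*Related work in robotics*: Carlone *et al.* [2] resolve the multiples of $2\pi$ along cycles by rounding, and [1] replaces rounding with the exact integer program. Bai *et al.* [3] treat pose graph optimization as least squares on the edges subject to cycle constraints. We adopt the same point of view.

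*Related work in other fields*: Before [1], Lannes [4] reduced phase calibration in interferometry to a nearest lattice point problem on closure phases; see also Lannes and Prieur [5]. Teunissen [6] separates real and integer unknowns for satellite positioning. One integer per cycle is also the standard encoding in periodic timetabling, where Liebchen [7] explains the role of integral cycle bases. For the linear problem, Howard *et al.* [8] point out that the weighted residual obeys Kirchhoff's current law.

*Paper outline*: Section II proves the facts about graphs that we need, and Section III states the two problems. Section IV proves the theorem. Section V discusses bases that are not integral.

*Relation with previous work*: The argument in [1] is the only proof of the full statement known to us, and result numbers refer to its arXiv version. It lifts the angles to the reals, adds one integer unknown per edge, separates the resulting mixed-integer cost, and then removes the redundancy that the lifting created. We compare the two original costs directly. This removes:

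1) the three intermediate problems and the correspondences among their solution sets (Problems 4–6 and Propositions 8, 9, 11 and 15 of [1]);
2) the separation of the mixed-integer cost and the projector identity behind it (Lemmas 10 and 23), in place of which we compute one inner product;
3) the analysis of equivalent integer vectors through an integer pseudoinverse of the incidence matrix (Proposition 12), in place of which we use connectivity.

The ingredients are classical. Lemma 3 is the minimum-norm principle of Gauss's adjustment by condition equations, familiar from electrical networks. The exclusion of ties follows the idea of [1, Proposition 14]. Our contribution is the observation that the chain (8) and its equality case suffice for the entire equivalence. No cited result is used in the proofs.

## II. PRELIMINARIES

### A. Modulus operation

For real vectors, $x\equiv y$ means that $(x-y)/2\pi$ has integer entries. We write $\langle x\rangle_{2\pi}$ for the unique vector with entries in $(-\pi,\pi]$ that is congruent to $x$. Wrapping never increases the absolute value of an entry.

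### B. Graphs and cycle bases

Let $\mathcal G$ be a directed graph with nodes $0,\dots,n$ and $m$ edges.

**Assumption 1.** *$\mathcal G$ is connected when edge directions are ignored.*

The *reduced incidence matrix* $A\in\mathbb Z^{n\times m}$ is defined by $(A^{\mathsf T}x)_{(i,j)}=x_j-x_i$, with the convention $x_0=0$.

A *circuit* is represented by a row vector with entry $+1$ on the edges it traverses forwards, $-1$ on those it traverses backwards, and $0$ elsewhere. Let $\ell=m-n$. A *cycle basis matrix* $C\in\mathbb Z^{\ell\times m}$ has as rows $\ell$ circuits of which every circuit is a real linear combination. The basis is *integral* if integer coefficients always suffice.

Fix a spanning tree and list its $n$ edges first, followed by the $\ell$ remaining edges, called *chords*. Split $C=(C_T\ \ C_L)$ accordingly.

**Lemma 2** (Incidence and cycle matrices).

1) *If $A^{\mathsf T}x=0$ then $x=0$. If $A^{\mathsf T}x\equiv0$ then $x\equiv0$.*
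2) *$C_L$ is invertible. The matrix $C^\dagger\doteq\begin{pmatrix}0_{n\times\ell}\\ C_L^{-1}\end{pmatrix}$ satisfies $CC^\dagger=I$, and $C^\dagger C$ has integer entries. For an integral basis, so does $C^\dagger$.*
3) *$CA^{\mathsf T}=0$ and $\ker A=\operatorname{im}C^{\mathsf T}$.*

*Proof:* 1) Adjacent nodes have equal (respectively, congruent) values, $x_0=0$, and the graph is connected.

2) Each chord, traversed forwards, closes one circuit with the tree. These circuits are the rows of an integer matrix $F=(F_T\ \ I)$. By the definition of a basis, $F=UC$ for some matrix $U$, which is integer if the basis is integral. The chord columns give $I=UC_L$. Hence $C_L^{-1}=U$ and $C^\dagger C=\begin{pmatrix}0\\F\end{pmatrix}$.

3) Differences sum to zero around a circuit, so $CA^{\mathsf T}=0$ and $\operatorname{im}C^{\mathsf T}\subseteq\ker A$. By 1) and 2), $A$ has rank $n$ and $C$ has rank $\ell$, so both spaces have dimension $\ell$. ∎

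Define the lattice
$$\Lambda\doteq\{Ck: k\in\mathbb Z^m\}\subseteq\mathbb Z^\ell .$$
Because $C^\dagger C$ is an integer matrix,
$$C^\dagger\gamma\in\mathbb Z^m\quad\text{for every }\gamma\in\Lambda. \tag{1}$$
If $C^\dagger$ is itself an integer matrix, the identity $\gamma=C(C^\dagger\gamma)$ gives $\Lambda=\mathbb Z^\ell$. This holds for every integral basis. It is also the setting of [1], whose Lemma 13 takes $\det C_L=\pm1$.

## III. PROBLEM STATEMENT: AN ANGULAR COST AND AN INTEGER COST

The measurements of the true orientations $\theta^\circ\in(-\pi,\pi]^n$ are
$$\delta=\langle A^{\mathsf T}\theta^\circ+\epsilon\rangle_{2\pi},\qquad \epsilon\sim\mathcal N(0,P),$$
where $P=\operatorname{diag}(\sigma_1^2,\dots,\sigma_m^2)$ is positive definite. Thus $\delta$ has a positive density on $(-\pi,\pi]^m$, namely a sum of translates of a Gaussian density. For $r\in\mathbb R^m$ we write $\|r\|^2\doteq r^{\mathsf T}P^{-1}r$.

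The first problem is the maximum likelihood problem in the form of [1, Problem 3].

**Problem 1** (Angular formulation). *Find the set $S^1$ of minimizers over $\theta\in(-\pi,\pi]^n$ of*
$$J(\theta)\doteq\big\|\langle A^{\mathsf T}\theta-\delta\rangle_{2\pi}\big\|^2 . \tag{2}$$

The second is [1, Problem 7] whenever $\Lambda=\mathbb Z^\ell$.

**Problem 2** (Integer formulation). *Let $\hat\gamma=\frac1{2\pi}C\delta$ and $P_\gamma=\frac1{4\pi^2}CPC^{\mathsf T}$. Find the set $S^2$ of minimizers over $\gamma\in\Lambda$ of*
$$Q(\gamma)\doteq(\gamma-\hat\gamma)^{\mathsf T}P_\gamma^{-1}(\gamma-\hat\gamma). \tag{3}$$

Since $A$ and $C$ have full row rank, $AP^{-1}A^{\mathsf T}$ and $P_\gamma$ are positive definite. In particular, each sublevel set of $Q$ contains finitely many integer points, so $S^2$ is nonempty. (If $\ell=0$, then $\Lambda$ is a single point and $Q=0$.)

## IV. MAXIMUM LIKELIHOOD ESTIMATION: FROM RESIDUALS TO INTEGERS

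*Structure of the section*: Section IV-A shows that $Q(\gamma)$ is the least squared norm of an edge vector with prescribed sums around the cycles. Section IV-B applies this to wrapped residuals. Section IV-C excludes ties and concludes.

### A. The shortest residual with given cycle sums

For $\gamma\in\mathbb R^\ell$, define the closed-form estimate of [1] and its residual:
$$\theta^\gamma\doteq(AP^{-1}A^{\mathsf T})^{-1}AP^{-1}(\delta-2\pi C^\dagger\gamma), \tag{4}$$
$$r^\gamma\doteq A^{\mathsf T}\theta^\gamma-\delta+2\pi C^\dagger\gamma. \tag{5}$$

**Lemma 3** (Pythagoras). *We have $\|r^\gamma\|^2=Q(\gamma)$, and every $r\in\mathbb R^m$ with $Cr=2\pi(\gamma-\hat\gamma)$ satisfies*
$$\|r\|^2=Q(\gamma)+\|r-r^\gamma\|^2. \tag{6}$$

*Proof:* Put $b=2\pi(\gamma-\hat\gamma)$. From $CA^{\mathsf T}=0$ and $CC^\dagger=I$ we get $Cr^\gamma=b$. From (4) we get $AP^{-1}r^\gamma=0$, so $r^\gamma=PC^{\mathsf T}\lambda$ for some $\lambda$, by part 3 of Lemma 2. Applying $C$ gives $\lambda=(CPC^{\mathsf T})^{-1}b$. Therefore, whenever $Cr=b$,
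$$r^{\mathsf T}P^{-1}r^\gamma=(Cr)^{\mathsf T}\lambda=b^{\mathsf T}(CPC^{\mathsf T})^{-1}b=Q(\gamma).$$
Taking $r=r^\gamma$ proves the first claim. Expanding $\|r-r^\gamma\|^2$ then gives (6). ∎

### B. Comparing the two costs

**Proposition 4** (All minimizers). *For every $\delta$,*
$$S^1=\{\langle\theta^\gamma\rangle_{2\pi}:\gamma\in S^2\}.$$

*Proof:* Take any $\gamma^\star\in S^2$ and any $\theta\in(-\pi,\pi]^n$. Write the wrapped residual of $\theta$ as
$$r\doteq\langle A^{\mathsf T}\theta-\delta\rangle_{2\pi}=A^{\mathsf T}\theta-\delta+2\pi k,\qquad k\in\mathbb Z^m, \tag{7}$$
and put $\gamma=Ck\in\Lambda$. Then $Cr=2\pi(\gamma-\hat\gamma)$, and
$$J(\theta)=\|r\|^2\ \ge\ Q(\gamma)\ \ge\ Q(\gamma^\star)=\|r^{\gamma^\star}\|^2\ \ge\ J\big(\langle\theta^{\gamma^\star}\rangle_{2\pi}\big). \tag{8}$$
The first inequality and the middle equality come from Lemma 3. The second inequality is the choice of $\gamma^\star$. For the third, (1) and (5) give $r^{\gamma^\star}\equiv A^{\mathsf T}\langle\theta^{\gamma^\star}\rangle_{2\pi}-\delta$, and wrapping does not increase $\|\cdot\|$ because $P$ is diagonal. As $\theta$ was arbitrary, $\langle\theta^{\gamma^\star}\rangle_{2\pi}\in S^1$.

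Conversely, if $\theta\in S^1$, equality holds throughout (8). Hence $\gamma\in S^2$, and $r=r^\gamma$ by (6). Subtracting (5) from (7) and using (1) gives $A^{\mathsf T}(\theta-\theta^\gamma)\equiv0$. By part 1 of Lemma 2, $\theta=\langle\theta^\gamma\rangle_{2\pi}$. ∎

### C. The main theorem

**Theorem 5** (Maximum likelihood orientations from an integer program). *Let $C$ be any cycle basis matrix. With probability one, Problem 2 has a unique solution $\gamma^\star$, and Problem 1 has the unique solution*
$$\theta^\star=\Big\langle(AP^{-1}A^{\mathsf T})^{-1}AP^{-1}\big(\delta-2\pi C^\dagger\gamma^\star\big)\Big\rangle_{2\pi}. \tag{9}$$
*If the basis is integral, the domain of Problem 2 is all of $\mathbb Z^\ell$.*

*Proof:* For distinct $\gamma,\gamma'\in\Lambda$,
$$Q(\gamma)-Q(\gamma')=c-\tfrac1\pi(\gamma-\gamma')^{\mathsf T}P_\gamma^{-1}C\,\delta ,$$
where $c$ does not depend on $\delta$. The coefficient of $\delta$ is nonzero because $C$ has full row rank, so the difference vanishes only for $\delta$ on a hyperplane. There are countably many pairs and $\delta$ has a density, so almost surely no two lattice points have the same cost. Then $S^2$ has exactly one element, and Proposition 4 gives $S^1=\{\theta^\star\}$. The last claim was proved after (1). ∎

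For $\Lambda=\mathbb Z^\ell$, this is exactly [1, Theorem 16]. The proof places no bound on the noise level.

## V. LIMITATIONS OF NON-INTEGRAL CYCLE BASES

The definition of a cycle basis in [1] does not say which coefficients are allowed. If they are integers, Theorem 5 gives the theorem of [1] as written. If they are real, the lattice $\Lambda$ cannot in general be replaced by $\mathbb Z^\ell$. We show this with a standard non-integral basis; see [7], [9] for background.

Take the complete graph on four nodes, with edges ordered as $(0,1)$, $(0,2)$, $(0,3)$, $(1,2)$, $(2,3)$, $(3,1)$, and let $P=\sigma^2I$. Its three circuits of length four give
$$C=\begin{pmatrix}1&0&-1&1&1&0\\-1&1&0&0&1&1\\0&-1&1&1&0&1\end{pmatrix},\qquad \det C_L=2 .$$
The rows are independent, so they span the three-dimensional space $\ker A$ and form a cycle basis.

For $\delta=(0,0,0,\pi,\pi,\pi)^{\mathsf T}$ we have $\hat\gamma=(1,1,1)^{\mathsf T}$, which is therefore the unique minimizer of $Q$ over $\mathbb Z^3$. Since $2\pi C^\dagger\hat\gamma=\delta$, using this point in (9) returns $\theta=0$, with cost $3\pi^2/\sigma^2$. However, $\theta=(\pi,0,0)^{\mathsf T}$ has cost $2\pi^2/\sigma^2$.

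For all nearby $\delta$ the minimizer over $\mathbb Z^3$ is unchanged, and both costs vary continuously. The failure therefore has positive probability. Theorem 5 avoids it, because $(1,1,1)^{\mathsf T}\notin\Lambda$ by (1).

## VI. CONCLUSION

The equivalence between orientation estimation and integer least squares follows from two comparisons. Every orientation vector yields a lattice point of no greater cost, by summing its wrapped residual around the cycles. Every lattice point yields an orientation vector of no greater cost, through the closed form. The equality case identifies all minimizers, and ties occur only on countably many hyperplanes. The argument is the same for every cycle basis, provided that the integer search runs over $C\mathbb Z^m$.
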